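# A Short Proof of the Lower Bounds for Pooled Data with Multinomial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pooled data problem, the labels of $n$ items are to be recovered from tests that count the labels in a chosen pool. Arends (2022) studied the variant in which every pooled item is read correctly with probability $p$ and receives a uniformly random wrong label otherwise. The main result there is that $\Omega(n)$ tests are needed for constant $p$, and $\Omega(n/\log n)$ tests when $p$ tends to one. We give a short proof that covers all numbers of labels and all non-adaptive designs at once. It rests on one observation: relabelling one of $k$ equally labelled items in a pool changes the test result by relative entropy $O(1/k)$. The only computation is the variance of an average. For constant $p$, the argument improves the bound to $\Omega(n\log n)$, which is the optimal order.

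## 1 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. Entropy and mutual information are denoted by $H$ and $I$, and the relative entropy of two discrete distributions is

$$D(P\|Q)=\sum_y P(y)\log\frac{P(y)}{Q(y)}.$$

Three textbook facts are used (Cover & Thomas, 2006).

- *Non-negativity.* $D(P\|Q)\ge 0$.
- *Data processing.* $D(P\|Q)$ does not increase when the same random map is applied to $P$ and $Q$.
- *Fano's inequality.* If $\theta$ is uniform on $M\ge2$ values and can be estimated from $Y$ with error probability at most $\delta$, then $I(\theta;Y)\ge(1-\delta)\log M-\log 2$.

Asymptotic notation refers to $n\to\infty$. The number of labels, their proportions and the permitted error $\delta$ stay fixed.

## 2 Introduction

### 2.1 The pooled data problem

Each member of a population carries one of $d$ hidden labels. A test takes a subset of the population and reports how often each label occurs in it. The question is how many tests are needed to recover all labels. We consider non-adaptive designs, in which every pool is chosen before any result is seen.

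### 2.2 Noisy model

In the model of Arends (2022), a test first reads every item in its pool, possibly incorrectly, and then counts the readings. A larger pool thus covers more items, but it also contains more errors. A lower bound has to weigh these two effects for every pool size.

### 2.3 Results in prior research

Without noise, the required number of tests has order $n/\log n$ (El Alaoui, Ramdas, Krzakala, Zdeborová, & Jordan, 2016). Scarlett and Cevher (2017) found the sharp constant and developed lower bounds for noisy tests, in which a genie reveals some of the labels. By hiding a single item of one label among the items of another, they obtained $\Omega(n\log n)$ for additive Gaussian noise with variance proportional to $n$. That noise does not depend on the pool.

Arends (2022) applied their framework to the multinomial model. The information in a test is written there as a difference of two entropies. These are estimated through hypergeometric variances, Massey's inequality, and expansions of binomial and multinomial entropies. The calculation is carried out separately for two and for more labels, for two genies, and for fixed and random pools. The single-item genie is one of the two, but it yields only $\Omega(\log n)$.

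Li, Sangwan, Li, and Mazumdar (2026) give a shorter calculation of the same kind for a related model with two labels, one of them rare, and one-sided errors. It also uses Massey's inequality and a binomial entropy estimate, together with a condition on the design. In the other direction, Hahn-Klimroth and Kaaser (2022) recover two labels under misreading noise with $O(n\log n)$ random tests.

A noisy test is also an instance of the shuffle model of differential privacy, and Lemma 3 below comes from that subject. Girgis, Data, Diggavi, Suresh, and Kairouz (2021, Theorem 5) bound the moments of the likelihood ratio that appears in its proof. Related calculations are made by Su, Cheng, and Wang (2025) and Shvets (2026). We need only the second moment, and compute it in full.

### 2.4 Research problem

Our aim is to prove the lower bounds of Arends (2022) without estimating the entropy of a test result. We do so by combining the single-item genie with the shuffling estimate. If a pool contains $k$ candidates for the hidden item, each contributes $O(1/k)$, so the pool size cancels. Both ingredients are known. The contribution is their combination, which removes the case distinctions and gains a factor $\log n$. We are not aware of an earlier $\Omega(n\log n)$ bound for arbitrary designs in this model.

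### 2.5 Setup

Section 3 describes the model and states the theorem. Section 4 proves it, with no separate treatment of the binary case. The theorem implies every order of growth listed by Arends, and every explicit bound of that thesis for fixed $p$. Appendix B is a supplement, which shows that the explicit constants also hold when $p$ varies arbitrarily with $n$.

## 3 Setting

### 3.1 Items and their labels

Fix $d\ge2$ and a probability vector $\boldsymbol\pi=(\pi_1,\dots,\pi_d)$ with positive entries. We consider those $n$ for which every $\pi_tn$ is an integer. Let $\mathcal B\subseteq[d]^n$ consist of the vectors in which each label $t$ occurs $\pi_tn$ times. The true label vector $\beta$ is uniform on $\mathcal B$. By Stirling's formula,

$$\log|\mathcal B|=n\big(H(\boldsymbol\pi)+o(1)\big).\tag{3.1}$$

### 3.2 Tests

Let $p\in(0,1)$ and $q=(1-p)/(d-1)$. A *reading* of an item with label $t$ is a random element of $[d]$ with distribution

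$$W_t(y)=\begin{cases}p,&y=t,\\ q,&y\ne t.\end{cases}$$

A design consists of pools $X^{(1)},\dots,X^{(m)}\subseteq[n]$. Test $i$ takes one reading of each item in $X^{(i)}$ and returns their histogram $Y^{(i)}=(Y^{(i)}_1,\dots,Y^{(i)}_d)$. Given $\beta$ and the design, all readings are independent, both within and between tests.

In the *deterministic setting* the pools are fixed. In the *Bernoulli setting* each item joins each pool independently with a fixed probability $\alpha\in(0,1)$. More generally, we allow any random design that is independent of $\beta$.

### 3.3 Genie argument

Put $s=\pi_1n+1$. The vector $\beta$ can be generated in two steps.

1. Choose $\gamma\in[d]^n$ uniformly among the vectors with $s$ items of label 1, with $\pi_2n-1$ items of label 2, and with $\pi_tn$ items of each label $t\ge3$.
2. Choose $J$ uniformly from $S=\{j:\gamma_j=1\}$, and change the label of item $J$ to 2.

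The outcome lies in $\mathcal B$ and its distribution is invariant under permutations of the items, so it is uniform. A genie that reveals $\gamma$ leaves the task of finding $J$ among $s$ candidates. This is the single-item genie of Scarlett and Cevher (2017).

### 3.4 Estimating the label vector

A decoder computes an estimate $\hat\beta$ from the design and the results. Its error probability is $P_e=\mathbb P(\hat\beta\neq\beta)$. The noise enters our bound through

$$\kappa=\sum_{y\in[d]}\frac{(W_2(y)-W_1(y))^2}{W_1(y)}=(p-q)^2\Big(\frac1p+\frac1q\Big).\tag{3.2}$$

**Theorem 1 (Lower bounds).** *Let $d\ge2$ and $p,\delta\in(0,1)$. If a non-adaptive design with $m$ tests admits a decoder with $P_e\le\delta$, then*

$$\kappa\, m\ \ge\ (\pi_1n+1)\big((1-\delta)\log(\pi_1n+1)-\log2\big)\tag{3.3}$$

*and*

$$m\ \ge\ \frac{\log|\mathcal B|+\log(1-\delta)}{(d-1)\log(n+1)}.\tag{3.4}$$

*In particular, $m=\Omega(n\log n)$ for fixed $p$, and $m=\Omega(n/\log n)$ uniformly in $p$.*

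When $p=1/d$, the readings do not depend on the labels and $\kappa=0$. Then (3.3) says that no number of tests suffices for large $n$.

## 4 General case

Until Section 4.4, the design and the decoder are deterministic. We use a standard form of Fano's inequality, whose proof is recalled in Appendix A.

**Lemma 2 (Fano's inequality with reference distributions).** *Let $\theta$ be uniform on a set $\Theta$ of size $M\ge2$. Given $\theta=j$, let $Y^{(1)},\dots,Y^{(m)}$ be independent with distributions $P^{(1)}_j,\dots,P^{(m)}_j$. If $\theta$ can be estimated from them with error probability at most $\delta$, then for any distributions $Q^{(1)},\dots,Q^{(m)}$,*

$$(1-\delta)\log M-\log2\ \le\ \frac1M\sum_{i=1}^m\sum_{j\in\Theta}D\big(P_j^{(i)}\,\big\|\,Q^{(i)}\big).$$

### 4.1 Changing one label

**Lemma 3 (Shuffling).** *Suppose that a pool contains exactly $k\ge1$ items of label 1, and let $Q$ be the distribution of its result. Let $P$ be the distribution after one of these items is relabelled 2. Then $D(P\|Q)\le\kappa/k$.*

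*Proof.* List the readings of these $k$ items in uniformly random order as $Z=(Z_1,\dots,Z_k)$. Before the change, the entries are independent with distribution $W_1$. After the change, one uniformly chosen entry has distribution $W_2$ instead. The likelihood ratio of the second distribution of $Z$ to the first is therefore

$$L=\frac1k\sum_{a=1}^k\frac{W_2(Z_a)}{W_1(Z_a)}.$$

Under the first distribution, $L$ is an average of $k$ independent variables, each with mean 1 and, by (3.2), variance $\kappa$.

The test result is the histogram of $Z$ plus that of the other readings in the pool. Those readings are independent of $Z$ and unaffected by the change. Taking expectations under the first distribution, data processing and $\log L\le L-1$ give

$$D(P\|Q)\le\mathbb E[L\log L]\le\mathbb E[L(L-1)]=\operatorname{Var}(L)=\frac\kappa k.\qquad\square$$

### 4.2 Lower bound from the genie

Since $P_e\le\delta$, there is a value of $\gamma$ given which the error probability is at most $\delta$. Fix this value. Then $J$ is uniform on $S$ and is determined by $\beta$. Hence the decoder finds $J$ with error probability at most $\delta$.

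Let $P_j^{(i)}$ be the distribution of $Y^{(i)}$ given $J=j$. Let $Q^{(i)}$ be the distribution it would have under the label vector $\gamma$ itself, and put $k_i=|X^{(i)}\cap S|$. If $j\notin X^{(i)}$, then $P_j^{(i)}=Q^{(i)}$. For each of the other $k_i$ elements of $S$, Lemma 3 bounds the relative entropy by $\kappa/k_i$. Thus, whatever the pool,

$$\sum_{j\in S}D\big(P_j^{(i)}\,\big\|\,Q^{(i)}\big)\le\kappa.\tag{4.1}$$

Lemma 2 now gives $(1-\delta)\log s-\log 2\le m\kappa/s$, which is (3.3).

### 4.3 Lower bound from counting

The usual counting argument for noiseless tests (see El Alaoui et al., 2016) also applies with noise. For a fixed pool, a result is determined by its first $d-1$ entries. The decoder therefore has at most $(n+1)^{(d-1)m}$ possible outputs. It can be correct only if $\beta$ is one of them, so

$$1-\delta\le\frac{(n+1)^{(d-1)m}}{|\mathcal B|}.$$

Taking logarithms gives (3.4).

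### 4.4 Bernoulli setting

If the design or the decoder is random, then $P_e$ is an average of the error probabilities of deterministic designs and decoders. At least one of these has error probability at most $\delta$, and Sections 4.2 and 4.3 apply to it. Together with (3.1), this completes the proof of Theorem 1. $\square$

### 4.5 Results

Table 1 compares Theorem 1 with the strongest entries in Tables 1 and 2 of Arends (2022).

| Source | Setting | $p$ fixed | $p=1-\frac1n$ or $p=1-\frac1{\sqrt n}$ |
|---|---|---|---|
| Arends | $d=2$, deterministic or Bernoulli | $\Omega(n)$ | $\Omega(n/\log n)$ |
| Arends | any $d$, deterministic | $\Omega(n)$ | $\Omega(n/\log n)$ |
| Arends | any $d$, Bernoulli | $\Omega(n/\log n)$ | $\Omega(n/\log n)$ |
| Theorem 1 | any $d$, any non-adaptive design | $\Omega(n\log n)$ | $\Omega(n/\log n)$ |

*Table 1: Lower bounds on the number of tests.*

The thesis also gives six explicit bounds for $n\to\infty$, which are listed in Table 2 in Appendix B. For fixed $p$, each has a numerator of size $O(n)$ and a denominator bounded away from zero. Hence (3.3) implies all six, including their constants.

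## 5 Discussion

### 5.1 Sharpness

For fixed $p\ne1/d$, the order $n\log n$ cannot be improved. Test every item alone $r$ times. Output the label read most often if $p>q$, and the label read least often if $p<q$.

The difference between the counts of the true label and a given wrong label is a sum of $r$ independent variables in $[-1,1]$ with mean $p-q$. By the inequality of Hoeffding (1963), it is zero or has the wrong sign with probability at most $e^{-r(p-q)^2/2}$. A union bound shows that $r=\lceil2(p-q)^{-2}\log(nd/\delta)\rceil$ suffices. Under constant noise, non-adaptive pooling thus saves at most a constant factor over individual testing.

### 5.2 Comparison with the entropy computations

With the single-item genie, (4.1) shows that one test carries information at most $\kappa/s$. Writing this information as a difference of two entropies hides how small it is. Each entropy can have order $\log n$, so an error of constant size in either one loses a factor of order $n$. This is why the same genie gives $\Omega(\log n)$ in Arends (2022) and $\Omega(n\log n)$ here.

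The linear bound for general $d$ also deserves a comment. The thesis derives it from its equation (5.18), but the denominator of that equation has order $\log n$ for fixed $p$. The equation therefore gives only $\Omega(n/\log n)$. Theorem 1 shows that the stated linear bound is nevertheless true.

## 6 Conclusion

The lower bounds for pooled data with multinomial noise follow from Fano's inequality, the variance of an average, and a count of the possible results. The argument is the same for all numbers of labels and all non-adaptive designs. For fixed $p\neq1/d$, the required number of tests is $\Theta(n\log n)$. We have not determined the best leading constant, and we make no claim about adaptive designs.

## References

Arends, J. R. M. (2022). *Lower bounds in the pooled data problem with noise from the multinomial distribution* (Thesis). Eindhoven University of Technology.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

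El Alaoui, A., Ramdas, A., Krzakala, F., Zdeborová, L., & Jordan, M. I. (2016). Decoding from pooled data: Sharp information-theoretic bounds. arXiv:1611.09981.

Girgis, A. M., Data, D., Diggavi, S., Suresh, A. T., & Kairouz, P. (2021). On the Rényi differential privacy of the shuffle model. arXiv:2105.05180.

Hahn-Klimroth, M., & Kaaser, D. (2022). Distributed reconstruction of noisy pooled data. arXiv:2204.07491.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Li, T., Sangwan, N., Li, X., & Mazumdar, A. (2026). The noisy quantitative group testing problem. arXiv:2601.11797.

Scarlett, J., & Cevher, V. (2017). Phase transitions in the pooled data problem. In *Advances in Neural Information Processing Systems* (Vol. 30). arXiv:1710.06766.

Shvets, A. (2026). Growing alphabets in canonical shuffle experiments: Likelihood-ratio laws, estimation bounds, and low-budget equivariant design. arXiv:2603.18080.

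Su, P., Cheng, H., & Wang, P. (2025). Mutual information bounds in the shuffle model. arXiv:2511.15051.

## A Proof of Lemma 2

Write $Y=(Y^{(1)},\dots,Y^{(m)})$, and let $P_Y$ be its distribution. Put $P_j=\prod_iP_j^{(i)}$ and $Q=\prod_iQ^{(i)}$. The right-hand side in the lemma equals

$$\mathbb E\log\frac{P_\theta(Y)}{Q(Y)}=I(\theta;Y)+D(P_Y\|Q)\ge I(\theta;Y).$$

Fano's inequality finishes the proof. $\square$

## B Explicit constants when $p$ depends on $n$

Arends (2022) derives the explicit bounds for constant $p$, and then substitutes $p=1-1/n$ and $p=1-1/\sqrt n$ to read off orders of growth. Section 4.5 covers both uses. Here we show that the formulas, with their constants, hold along every sequence $p=p(n)$. This supplement uses a crude version of the entropy comparison in the thesis and in Scarlett and Cevher (2017). Theorem 1 does not depend on it.

**Lemma 4.** *If $P_e\le\delta$, then*

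$$(1-\delta)\log|\mathcal B|-\log2\le m(d-1)\big(\tfrac12\log n+2\big).\tag{B.1}$$

*If moreover $d=2$, then*

$$(1-\delta)\log|\mathcal B|-\log2\le m\big(\tfrac12\log\tfrac1{pq}+2\big).\tag{B.2}$$

*Proof.* Fix the design and decoder as in Section 4.4. Apply Lemma 2 with $\theta=\beta$, taking $Q^{(i)}$ to be the distribution of $Y^{(i)}$. A test with result $Y$ then contributes $H(Y)-H(Y|\beta)$. Empty pools contribute zero, so let the pool have size $k\ge1$.

The count $Y_t$ is a sum of $k$ indicators. Those of distinct items $j,l$ have covariance

$$(p-q)^2\operatorname{Cov}\big(\mathbf 1\{\beta_j=t\},\mathbf 1\{\beta_l=t\}\big)=-(p-q)^2\,\frac{\pi_t(1-\pi_t)}{n-1}\le0.$$

Thus $\operatorname{Var}(Y_t)\le k/4$, and an integer median $a$ of $Y_t$ satisfies $\mathbb E|Y_t-a|\le\sqrt k/2$. Compare $Y_t$ with the distribution on $\mathbb Z$ proportional to $e^{-|y-a|/\sqrt k}$, whose normalizing sum is at most $1+2\sqrt k\le3\sqrt k$. Non-negativity of relative entropy gives

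$$H(Y_t)\le\log(3\sqrt k)+\tfrac12\le\tfrac12\log k+2.$$

Summing over $t\le d-1$ bounds $H(Y)$ and proves (B.1).

Now let $d=2$. Given $\beta$, the count $Y_1$ is a sum of $k$ independent Bernoulli variables with parameters $p$ or $q=1-p$. Fourier inversion and the bound $|\sin(u/2)|\ge|u|/\pi$ on $[-\pi,\pi]$ give

$$\mathbb P(Y_1=y\mid\beta)\le\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4pq\sin^2\tfrac u2\big)^{k/2}du\le\frac1{2\pi}\int_{\mathbb R}e^{-2kpqu^2/\pi^2}du\le\frac1{\sqrt{kpq}}.$$

Hence $H(Y|\beta)\ge\frac12\log(kpq)$, and subtraction proves (B.2). $\square$

To list the bounds of the thesis, put $\pi_*=\max_t\pi_t$ and

$$A(h)=n(h+o(1))(1-\delta)-\log2,\qquad B=(1-\delta)\log s-\log2,$$

$$F(x)=\tfrac{d-1}2\log x-\tfrac12\log p.$$

The remainder terms are

$$R_1=\frac{\frac1p+\frac{d-1}q-\frac{3d-2}n}{12\pi_*},\qquad R_2=\frac{\frac qp+\frac{d-1}q-3d+2}{12\alpha n\pi_*},\qquad R_3=\frac{\frac1p+\frac{d-1}q-3d+2}{12\alpha n\pi_*}.$$

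Each of them is at least $-O(1/n)$, uniformly in $p$. Every bound states that $m$ is at least the numerator divided by the denominator in Table 2.

| Equation in Arends (2022) | Numerator | Denominator |
|---|---|---|
| (4.18), $d=2$ | $A(H(\boldsymbol\pi))$ | $\frac12\log_2\big(1+\frac{(p-q)^2\pi_1\pi_2}{pq}+\frac1{12pq}\big)$ |
| (4.22), $d=2$ | $B$ | $\frac12\log_2\big(\frac{5-p}{\pi_*q}+\frac1{12\pi_*pq}\big)$ |
| (5.18) | $A(-\log\pi_*)$ | $F\big(\frac{np}q+(1-q)(\frac1{\pi_*}+5n)+\frac1{12\pi_*q}\big)+R_1$ |
| (5.23) | $B$ | $F\big(\frac{5-q}{\pi_*}+\frac1{12\pi_*q}\big)+R_1$ |
| (5.28) | $A(H(\boldsymbol\pi))$ | $F\big(\frac{\pi_*np}q+1+\frac54\pi_*n+\frac1{12q}\big)+R_2$ |
| (5.33) | $B$ | $F\big(\frac{5-q}{\pi_*}+\frac1{12q}\big)+R_3$ |

*Table 2: The explicit bounds of the thesis.*

**Bounds (4.22), (5.23) and (5.33).** The argument of $\log_2$ or $F$ is at least 4. These bounds are therefore $O(\log n)$ uniformly in $p$, and they follow from (3.4).

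**Bounds (5.18) and (5.28).** Both denominators are at least $\frac{d-1}2\log n-O(1)$. Indeed, in (5.28) the argument $x$ of $F$ is at least $\pi_*n$. In (5.18) we have $x\ge n$ if $q\le\frac12$, while $q>\frac12$ forces $d=2$ and $F(x)=\frac12\log(x/p)\ge\frac12\log n$. Since $-\log\pi_*\le H(\boldsymbol\pi)$, both bounds follow from (B.1) and (3.1). The additive constants cost a factor $1-o(1)$, which is absorbed in $A$.

**Bound (4.18).** The denominator is at least $\frac12\log(1+\frac1{12pq})\ge\frac12\log\frac43$, so the bound is always $O(n)$. If $pq\ge(\log n)^{-1/2}$, then $\kappa=(p-q)^2/(pq)\le\sqrt{\log n}$, and (3.3) gives the stronger bound $\Omega(n\sqrt{\log n})$. Otherwise $\log\frac1{pq}\ge\frac12\log\log n$. The denominator is then at least $(1-o(1))\big(\frac12\log\frac1{pq}+2\big)$, and the bound follows from (B.2) and (3.1).
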